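# LINEAR BANDITS UNDER UNKNOWN LINEAR CONSTRAINTS: HOW MANY VIOLATIONS BUY √T REGRET?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For linear bandits with an unobserved safety constraint $x^\top B\theta_\star\le z$, the best known worst-case regret is $\widetilde O(T^{2/3})$. We ask how far it drops if the learner may violate the constraint a fixed number of times and each violation sets off a noiseless one-bit alarm. Consider convex action sets in $\mathbb R^d$, $d\ge3$, that contain a small fixed ball around the origin, a small fixed $z>0$, and an exponent $\alpha\in[1/2,2/3)$. We prove that the least number of violations that guarantees regret $\widetilde O(T^\alpha)$ for all such sets and all $\|B\|\le1$ is $\kappa+O(1+\sqrt\kappa)$, where $\kappa=\frac d4\ln\frac{2}{3\alpha}$. The constants in the regret depend on $d$. Thus, for large $d$, about $0.072d$ violations are necessary and sufficient for $\widetilde O(\sqrt T)$ regret. With no violations, $T^{2/3}$ cannot be improved. Under a quadratic growth condition, which holds for almost every $(\theta_\star,B)$, a single violation of size $O(T^{-1/2})$ gives $\widetilde O(\sqrt T)$ regret.

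***Index Terms*—** stochastic linear bandit, safe learning, Thompson Sampling, binary feedback, minimax regret.

## 1. INTRODUCTION

In a stochastic linear bandit, a learner repeatedly picks an action and receives a noisy reward whose mean is linear in that action. Optimistic algorithms [1] and linear Thompson Sampling (LTS) [2] have regret $\widetilde O(\sqrt T)$ over $T$ rounds, and this order is optimal [3]. Amani et al. [4] added a constraint that depends on the same unknown parameter, must hold in every round, and is never observed. Their algorithm has worst-case regret $\widetilde O(T^{2/3})$. Moradipari et al. [5] gave a Thompson Sampling algorithm with the same rate and asked whether it can be improved. Other work recovers $\widetilde O(\sqrt T)$ by measuring the constraint in every round, either with no violations [6, 7, 8, 9] or with total violation $\widetilde O(\sqrt T)$ [10]. A $T^{2/3}$ lower bound is known for a related fair division problem with several constraints and no safety margin [11].

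A system that cannot measure its constraint can often still detect a violation, for example when a breaker trips. We determine what a few such events are worth. Let $k_\star(d,\alpha)$ be the least number of violations that permits worst-case regret $\widetilde O(T^\alpha)$. Under the assumptions of Section 2.1, with $d\ge3$, inner radius $\rho\le1/4$, threshold $z\le1/8$ and $\alpha\in[1/2,2/3)$, we prove

$$\kappa\le k_\star(d,\alpha)\le\kappa+30\sqrt\kappa+15,\qquad \kappa:=\frac d4\ln\frac2{3\alpha}.\tag{1}$$

So with $k$ violations and $k/d\to x$ as $d\to\infty$, the optimal exponent tends to $\max\{\frac12,\frac23e^{-4x}\}$. At $k=0$, our lower bound answers the question of [5] in the negative. We also show that one violation suffices for $\widetilde O(\sqrt T)$ regret at almost every instance. If the constraint is unrelated to the reward, $\kappa$ is replaced by $\frac d2\ln\frac1\alpha$.

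The constant $1/4$ is a product of two halves. Rewards from near-optimal actions leave only half of the $d$ directions to be learned from alarms. In the remaining $n$ directions, finding a good action to accuracy $\eta$ takes about $\eta^{-n/2}$ trials rather than $\eta^{-n}$. The logarithm appears because each alarm makes the later trials cheaper.

Approaching a threshold in small steps from its safe side is the classical egg-dropping strategy, and it underlies the pricing algorithm of Kleinberg and Leighton [12]. In multidimensional search and pricing [13, 14], the environment chooses the directions and the number of rejections is not capped. We also use barycentric spanners [15] and the polytope approximation rate of Dudley [16] and Bronshtein and Ivanov [17]. We know of no earlier bounds for the present problem with a fixed positive number of violations.

### 1.1. Safe stochastic linear bandit problem with alarms

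**Reward.** In round $t$ the learner plays $x_t\in\mathcal D_0\subset\mathbb R^d$ and observes $r_t=f(x_t)+\xi_t$. Here $f(x)=x^\top\theta_\star$ and $\theta_\star$ is unknown.

**Safety constraint.** The matrix $B$ and the number $z>0$ are known. Put $w_\star=B\theta_\star$ and $c(x)=x^\top w_\star-z$. An action is *safe* if $c(x)\le0$. A round with $c(x_t)>0$ is a *violation* of size $c(x_t)$.

**Alarm.** After each round, the learner is told whether that round was a violation. The value $c(x_t)$ is not revealed.

**Goal.** Let $x_\star$ be a best safe action and $V=f(x_\star)$. The regret is $R(T)=\sum_{t\le T}(V-f(x_t))$, and $N(T)$ is the number of violations. We call $\alpha$ *attainable with $k$ violations* if, for every $T$, $\mathcal D_0$ and $B$, some algorithm satisfies

$$N(T)\le k\quad\text{and}\quad R(T)=\widetilde O(T^\alpha)$$

with probability at least $1-1/T$, for every $\theta_\star$. The notation $\widetilde O$ hides powers of $\ln T$ and constants that depend only on $d,\alpha,\rho,z$. The least such $k$ is $k_\star(d,\alpha)$. A run without violations hears no alarm, so $k=0$ is the problem of [4, 5].

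## 2. THE ALARM-LTS ALGORITHM

The algorithm maintains a shrinking convex set that contains a near-optimal action. It shrinks this set by asking a list of yes/no questions about $w_\star$, arranged so that only the first "yes" is a violation. Once the constraint is known accurately on the set, it runs LTS there.

### 2.1. Model assumptions

**Assumption 1.** *Given the past and $x_t$, the noise $\xi_t$ is zero-mean and 1-sub-Gaussian.*

**Assumption 2.** *$\|\theta_\star\|\le1$, $\|B\|\le1$ and $0<z\le1$.*

**Assumption 3.** *$\mathcal D_0$ is compact and convex, lies in the unit ball, and contains the ball of radius $\rho>0$ around the origin.*

Norms are Euclidean or spectral. The letter $C$ denotes constants that depend only on $d,\alpha,\rho,z$ and may change between lines. We assume that $T$ exceeds such a constant, since otherwise the learner can always play $0$.

We use two known facts.

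- A compact set that spans $\mathbb R^n$ contains a *barycentric spanner*: a basis in which every point of the set has coordinates in $[-1,1]$ [15]. Likewise, every point of a convex body has barycentric coordinates in $[-1,1]$ with respect to a largest-volume simplex in the body.
- On any compact subset $Y$ of the unit ball, $T$ rounds of LTS have regret $\widetilde O(\sqrt T)$ against $\max_Yf$, with probability at least $1-T^{-2}$ [2, Theorem 1]. Each term of this regret is nonnegative, so the bound also covers a run that stops early.

### 2.2. Pure exploration phase

Let $M=T^\alpha$. The learner plays each of the safe actions $\min\{\rho,z\}e_j$, $j\le d$, for $\lceil M\rceil$ rounds. Averaging gives an estimate $\hat\theta$ such that, with probability at least $1-T^{-2}$,

$$\|\hat\theta-\theta_\star\|\le u:=\Lambda M^{-1/2},\qquad \Lambda:=\frac{\sqrt{2d\ln(2dT^2)}}{\min\{\rho,z\}}.\tag{2}$$

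Define the convex body

$$K=\{x\in(1-1/T)\mathcal D_0:\ x^\top B\hat\theta\le z+u\}.$$

On $K$ we have $c\le2u$, and every point within distance $\rho/T$ of $K$ lies in $\mathcal D_0$. Let $x^\circ$ be a best safe action in $K$ and $V^\circ=f(x^\circ)$. Since $(1-1/T)x_\star$ is safe and lies in $K$, we have $V^\circ\ge V-1/T$. In Section 3.2 we therefore measure regret against $V^\circ$, which changes the total by at most 1.

### 2.3. Refinement and exploitation phases

Let $\Gamma\ge2/z$ be a constant, fixed in Lemma 3.3.

**Definition 2.1.** A *frame* consists of a convex body $X\subseteq K$, a point $y\in K$ and numbers $g,s>0$, all known to the learner, such that:

- $x^\circ\in X$;
- $f\ge V^\circ-g$ on $X\cup\{y\}$;
- $c(y)\le-s$, and $|c|\le\Gamma s$ on $X$.

For example, $(X,y,g,s)=(K,0,2,z)$ is a frame. In any frame, for $\lambda\ge0$,

$$x\in K,\ c(x)\le\lambda s\quad\Longrightarrow\quad \frac{x+\lambda y}{1+\lambda}\text{ is safe, and hence }f(x)\le V^\circ+\lambda g.\tag{3}$$

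**Definition 2.2.** Fix a frame, a number $\eta\in(0,1]$, and a linear function $\hat f$ with $|\hat f-f|\le\eta g$ on $X$. A *candidate* is a pair $(S,\sigma)$, where $S\subseteq X$ is a $d$-dimensional simplex with centroid $\bar S$, and $\sigma>0$. Its *weight* and *excess* are

$$W=\sigma\operatorname{vol}(S)\exp\Big(\frac{\min_S\hat f}{\eta g}\Big),\qquad \chi=\frac{c(\bar S)}{\eta s}+\sigma.$$

A candidate is *good* if $\chi\le6$ and its weight is at least one third of the weight of every candidate with $\chi\le4$.

The weight is known to the learner, and the excess is affine in $w_\star$. We will see that a good candidate yields a frame that is finer by a factor of order $\eta$.

**Definition 2.3.** A *question* is an affine function $\ell(w)=v^\top w+b$ with $\|v\|\le1$. The answer "yes" guarantees $\ell(w_\star)\ge-\varepsilon_0$, and "no" guarantees $\ell(w_\star)\le\varepsilon_0$, where $\varepsilon_0=8/(\rho zT)$.

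Questions are answered by playing next to an *anchor*, which is a near-optimal action almost exactly on the constraint boundary. Algorithm 1 combines these pieces. It stops whenever the $T$ rounds are used up.

---

**Algorithm 1: Alarm-LTS**

**Input:** $T$ and $\alpha\in[1/2,2/3)$. Set $a_\star=1/\alpha-3/2$, $E=\lceil\sqrt{da_\star}\,\rceil$ and $h=a_\star/E$.

**Pure exploration phase:**

1. Compute $\hat\theta$ and $K$, and from them a first frame, whose set is called $X_0$.
2. Estimate $f$ on $X_0$ to accuracy $u^{3/2}$, and compute the function $n(\cdot)$ in (6).

**Refinement phase:** for $i=0,\dots,E-2$:

3. Build an anchor (Lemma 3.4).
4. Set $n_i=n((i+1)h)$, $\ m_i=\big\lceil\frac{(n_i/2+1)h}{3/2+ih}\big\rceil$ and $\eta=M^{-h/m_i}$.
5. Repeat $m_i$ times: estimate $f$ on $X$ to accuracy $\eta g$ (Lemma 3.2), find a good candidate (Lemma 3.7), and update the frame (Lemma 3.3).

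**Exploitation phase:**

6. Build an anchor. Measure $c$ on $X$ using Lemma 3.8 with $\eta=M^{-h}$ and $m=\lfloor1/(2h)\rfloor$.
7. Run LTS on the safe set (7).

---

## 3. REGRET ANALYSIS

### 3.1. Problem dependent upper bound

Most instances need only a much simpler procedure. We say that an instance has *quadratic growth* $\mu>0$ if

$$V-f(x)\ge\mu\|x-x_\star\|^2\quad\text{for all safe }x\in\mathcal D_0.$$

Run the exploration in (2) with $M=\sqrt T$. Put $\hat w=B\hat\theta$ and $\epsilon=T^{-1/2}$, and define

$$\hat V(b)=\max\{x^\top\hat\theta:\ x\in\mathcal D_0,\ x^\top\hat w\le b\}.$$

For $j=0,\dots,J=\lceil2u/\epsilon\rceil$, let $\hat x_j$ be a maximizer at level $b_j=z-u+j\epsilon$. If $\hat x_j^\top\hat w<b_j$, then $\hat x_j$ is an unconstrained maximizer, and we reuse it at all later levels. Walk along the polygonal path $\hat x_0,\dots,\hat x_J$, dividing each edge into $\lceil u/\epsilon\rceil$ equal steps. Stop at the first alarm or at the end of the path. Then play the last safe point, $\bar x$, in all remaining rounds.

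**Theorem 3.1.** *Let Assumptions 1–3 hold. With probability at least $1-1/T$, this procedure makes at most one violation, of size at most $3T^{-1/2}$. If the instance has quadratic growth $\mu$, which the learner need not know, then on the same event*

$$R(T)\le C_0\frac{\Lambda^2\sqrt T}{z^2\min\{1,\mu\}}$$

*for an absolute constant $C_0$. For every $\mathcal D_0$ and $z$, quadratic growth holds with some $\mu>0$ for Lebesgue-almost every $(\theta_\star,B)$.*

*Proof.* We may assume $u\le z/2$, since otherwise always playing $0$ meets the bound. On the event (2), $\hat x_0$ is safe. Along an edge, $x^\top\hat w$ rises by at most $\epsilon$, so $c$ rises by at most $\epsilon+2u$. Each step therefore raises $c$ by at most $3\epsilon$. The exploration and the walk together take $O(\Lambda^2\sqrt T)$ rounds.

The function $\hat V$ is concave and nondecreasing, with values in $[0,2]$ for $b\ge0$. Hence it is $(4/z)$-Lipschitz for $b\ge z/2$.

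Let $\delta=\|\bar x-x_\star\|$. Let $b$ be the upper level of an edge that contains $\bar x$, with $b=b_J$ if there was no alarm. Then $\bar x^\top\hat w\le b$ and $\bar x^\top\hat\theta\ge\hat V(b-\epsilon)$. If there was an alarm, then $c(\bar x)\ge-3\epsilon$, so

$$x_\star^\top\hat w\le\bar x^\top\hat w+(x_\star-\bar x)^\top w_\star+u\delta\le b+3\epsilon+u\delta.$$

If there was none, then $x_\star^\top\hat w\le z+u\le b$. In both cases $(x_\star-\bar x)^\top\hat\theta\le\frac4z(4\epsilon+u\delta)$, and so

$$V-f(\bar x)\le(5u\delta+16\epsilon)/z.$$

Substituting $\mu\delta^2\le V-f(\bar x)$ gives $V-f(\bar x)\le25u^2/(\mu z^2)+32\epsilon/z$. This proves the regret bound.

For the last claim, fix $w$ and let $H$ be the support function of $\{x\in\mathcal D_0:x^\top w\le z\}$. By Alexandrov's theorem, a finite convex function has a second-order expansion almost everywhere [18]. Since $H$ is also Lipschitz, almost every $\theta$ has an $A>0$ such that

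$$H(\theta+v)\le H(\theta)+x_\star^\top v+A\|v\|^2\quad\text{for all }v,$$

where $x_\star=\nabla H(\theta)$. For a feasible $x$, take $v=(x-x_\star)/(2A)$ and use $x^\top(\theta+v)\le H(\theta+v)$. This gives quadratic growth $1/(4A)$. By Fubini's theorem, growth holds for almost every $(\theta,w)$. Finally, $B\mapsto B\theta$ is a linear surjection whenever $\theta\ne0$. ∎

### 3.2. General upper bound

We now analyze Algorithm 1. It makes a bounded number of estimates and LTS runs, and each fails with probability at most $T^{-2}$. We work on the event that none fails.

**Lemma 3.2.** *Given a frame and $\varepsilon\in(0,1]$, the learner can find a linear $\hat f$ with $|\hat f-f|\le\varepsilon$ on $X$. This takes $O(\varepsilon^{-2}\ln T)$ safe rounds, each with regret at most $g$.*

*Proof.* Let $b_1,\dots,b_d$ be a barycentric spanner of $X$. Play $y$ and each point $(b_j+\Gamma y)/(1+\Gamma)$ for $C\varepsilon^{-2}\ln T$ rounds. These actions are safe by (3). The averages determine each $f(b_j)$ to within $\varepsilon/d$. Extend linearly. ∎

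**Lemma 3.3.** *From a good candidate, the learner can compute a frame $(X',y',g',s')$ with $X'\subseteq X$, $g'=C\eta g$ and $s'\ge\eta s/C$.*

*Proof.* All constants in this proof depend only on $d$. Let $(S,\sigma)$ be good, and define

$$\phi(x)=\frac{\hat f(x)-\hat f(x^\circ)}{\eta g},\qquad\psi(x)=4-\frac{c(x)}{\eta s},\qquad\phi_0=\min_S\phi.$$

Then $\psi(x^\circ)\ge4$ and $\psi(\bar S)\ge\sigma-2$. Any simplex $S'\subseteq X$ with $\psi(\bar S')>0$ gives a candidate $(S',\psi(\bar S'))$ of excess 4. Therefore

$$\psi(\bar S')\operatorname{vol}(S')\,e^{\min_{S'}\phi}\le3\sigma\operatorname{vol}(S)\,e^{\phi_0}.\tag{4}$$

*Step 1: a point with slack.* We have $c(\bar S)\le(6-\sigma)\eta s$. Put

$$y'=\frac{\bar S+6\eta y}{1+6\eta},\qquad s'=\frac{\sigma\eta s}7.$$

Then $c(y')\le-s'$. By (3), $f(\bar S)\le V^\circ+6\eta g$, so $\phi_0\le8$.

*Step 2: bounds on $S$.* Let $b$ be a vertex of $S$ that maximizes $\psi$, so that $\psi(b)>-2$. The simplex $S'=\frac12x^\circ+\frac14b+\frac14S$ has $\min_{S'}\phi\ge\phi_0/2$ and $\psi(\bar S')\ge(6+\psi(b)+\sigma)/4$. By (4),

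$$4+\sigma<6+\psi(b)+\sigma\le3\cdot4^{d+1}e^{\phi_0/2}\sigma.$$

Together with $\phi_0\le8$, this gives $\phi_0\ge-C$, $\sigma\ge1/C$ and $\psi(b)\le C\sigma$. The average of $\psi$ over the vertices exceeds $-2$. Hence $|\psi|\le C_1\sigma$ on $S$, for a constant $C_1$.

*Step 3: $x^\circ$ lies in a bounded dilate of $S$.* Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates with respect to $S$. Suppose $\lambda_j(x^\circ)\neq0$, and let $S_j$ be $S$ with its $j$th vertex replaced by $x^\circ$. Its volume is $|\lambda_j(x^\circ)|\operatorname{vol}(S)$. With $\beta=1/(4+4C_1)$, take

$$S'=\tfrac12x^\circ+(\tfrac12-\beta)\bar S+\beta S_j.$$

Then $\min_{S'}\phi\ge-C$, and

$$\psi(\bar S')\ge2+(\tfrac12-\beta)(\sigma-2)-\beta C_1\sigma\ge\sigma/4.$$

Now (4) gives $|\lambda_j(x^\circ)|\le C_2$, for a constant $C_2\ge1$.

*Step 4: the new frame.* Define

$$X'=\{x\in X:\ \max_j|\lambda_j(x)|\le C_2,\ \ \hat f(x)\ge\min_S\hat f-8\eta g\}.$$

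This set contains $S$, and it contains $x^\circ$ by Steps 1 and 3. On $X'$ we have $\phi\ge\phi_0-8\ge-C$. Hence $f\ge V^\circ-C\eta g$ on $X'$, and the same holds at $y'$ after enlarging $C$. Also $|\psi|\le(d+1)C_1C_2\sigma$ on $X'$. Since $\sigma\ge1/C$, it follows that $|c|\le C_3s'$ on $X'$ and that $s'\ge\eta s/C$. We fix $\Gamma=\max\{2/z,C_3\}$. ∎

The first frame costs no further rounds. Start from $(K,0,2,z)$, with $\eta=u/z$ and $\hat f(x)=x^\top\hat\theta$. By (2), $\hat\theta$ determines every excess to within 1. Among candidates with estimated excess at most 5, choose one whose weight is at least one third of the supremum. This candidate is good. Lemma 3.3 then gives a frame with set $X_0$, $g=Cu$ and $s\ge u/C$.

**Lemma 3.4.** *Given a frame, the learner can, with regret $\widetilde O(\sqrt T)$ and at most five violations, either finish the horizon or build an anchor. After that, any question takes at most one round. That round has regret at most $g+1/T$, where $g$ belongs to the frame used for the anchor. It is a violation only if the answer is yes.*

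*Proof.* Run LTS on $X$ until an alarm occurs. Since $x^\circ\in X$, this has regret $\widetilde O(\sqrt T)$.

Suppose the alarm occurs at $x^+$. Walk from $y$ to $x^+$ in $\lceil\sqrt T\rceil$ equal steps, stopping at the first alarm. Keep the last step as a new segment with one safe and one unsafe end. After four such walks, the segment has length at most $2T^{-2}$. Its safe end $p\in K$ is the anchor. It satisfies $|c(p)|\le2T^{-2}$ and $f(p)\ge V^\circ-g$.

Consider a question $\ell(w)=v^\top w+b$. If $|b|>1$, the sign of $\ell(w_\star)$ is already known. Otherwise play

$$x=p+\beta\big(v+(b/z)p\big),\qquad\beta=\rho z/(2T).$$

Since $\|x-p\|\le\rho/T$, this action lies in $\mathcal D_0$. Moreover,

$$c(x)=(1+\beta b/z)\,c(p)+\beta\,\ell(w_\star),$$

and the first term has absolute value at most $4T^{-2}=\beta\varepsilon_0$. Answer yes exactly when the alarm sounds. ∎

The next lemma shows that rewards remove half of the dimensions. Let $\hat f_0$ be the estimate from line 2 of Algorithm 1. By Lemma 3.2, it costs regret $O(u\cdot u^{-3}\ln T)=O(M)$. The true parameter lies in

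$$\Theta=\{\theta:\ \|\theta-\hat\theta\|\le u,\ \ |x^\top\theta-\hat f_0(x)|\le u^{3/2}\text{ for all }x\in X_0\}.$$

**Lemma 3.5.** *The learner can compute numbers $\gamma_1\ge\dots\ge\gamma_d\ge\gamma_{d+1}=0$ and matrices $B_n$ of rank at most $n$, for $0\le n\le d$, with the following properties. For all $x\in X_0$ and $\theta,\theta'\in\Theta$,*

$$|x^\top(B-B_n)(\theta-\theta')|\le3du\,\gamma_{n+1},\qquad\gamma_1\cdots\gamma_n\le2^du^{(n-d/2)_+}.\tag{5}$$

*Proof.* Let $b_1,\dots,b_d$ be a barycentric spanner of $X_0$, and put

$$H=\Big(\frac1d\sum_jb_jb_j^\top\Big)^{1/2},\qquad J=(I+H^2/u)^{-1/2}.$$

Then $\|H^{-1}x\|\le d$ on $X_0$. The definition of $\Theta$ gives $\|J^{-1}(\theta-\theta')\|^2\le8u^2$. Let the $\gamma_j$ be the singular values of $P=HBJ$, and let $P_n$ be its best rank-$n$ approximation. Then $B_n=H^{-1}P_nJ^{-1}$ satisfies the first inequality.

In an orthonormal eigenbasis of $H$, both $H$ and $J$ are diagonal. Their entries are at most 1, and $H_{jj}J_{jj}\le\sqrt u$. An $n\times n$ minor of $P$ equals a minor of $B$, which has absolute value at most 1, times $n$ diagonal entries of $H$ and $n$ of $J$. Its row and column sets share at least $2n-d$ indices. So it has absolute value at most $u^{(n-d/2)_+}$. By the Cauchy–Binet formula, $(\gamma_1\cdots\gamma_n)^2$ is at most the sum of the squares of these $\binom dn^2$ minors. ∎

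We define

$$n(a)=\#\{j:\gamma_j>M^{-a}/\ln T\}.\tag{6}$$

We also need the $\varepsilon^{-n/2}$ approximation bound of [16, 17], in an affine-invariant form. We include a proof based on Minty's parametrization [19].

**Lemma 3.6.** *Let $Z\subset\mathbb R^n$ be bounded. Let $\mathcal L$ be a nonempty family of affine functions, uniformly bounded below on $Z$, each of which varies by at most $L$ on $Z$. For $0<\varepsilon\le L$, there is a subfamily of size at most $C_n(L/\varepsilon)^{n/2}$ whose minimum is within $\varepsilon$ of $\inf\mathcal L$ everywhere on $Z$.*

*Proof.* Rescale so that $L=1$. Translate so that $0\in Z$, and restrict to the span of $Z$. Use a barycentric spanner of the closure of $Z$ as the basis. Then $Z$ and all the gradients lie in $[-1,1]^n$.

For each $\zeta\in Z$, choose $\ell_\zeta\in\mathcal L$ within $\varepsilon/3$ of the infimum at $\zeta$, and let $p_\zeta$ be its gradient. Divide $[-2,2]^n$ into at most $C_n\varepsilon^{-n/2}$ cells of diameter at most $\sqrt\varepsilon$. For each cell that contains a point $\zeta-p_\zeta$, keep one such function $\ell_\zeta$. If $\zeta-p_\zeta$ lies in the cell for which $\ell_{\zeta'}$ was kept, then

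$$\ell_{\zeta'}(\zeta)-\ell_\zeta(\zeta)\le\frac\varepsilon3+(p_{\zeta'}-p_\zeta)^\top(\zeta-\zeta')\le\frac\varepsilon3+\frac14\|(\zeta-p_\zeta)-(\zeta'-p_{\zeta'})\|^2\le\frac\varepsilon3+\frac\varepsilon4.$$

So $\ell_{\zeta'}(\zeta)$ is within $\varepsilon$ of the infimum. ∎

**Lemma 3.7.** *In the setting of Definition 2.2, suppose that $X\subseteq X_0$ and that both $3du\gamma_{n+1}$ and $\varepsilon_0$ are less than $\eta s/4$. Then $O(\eta^{-n/2-1})$ questions find a good candidate, and only the last is answered yes.*

*Proof.* Let $\Theta'$ consist of those $\theta\in\Theta$ with $|x^\top B\theta-z|\le\Gamma s$ on $X$. It contains $\theta_\star$. Fix $\theta_0\in\Theta'$.

View the excess of a candidate as a function of $\theta\in\Theta'$, and replace $B\theta$ in it by $B\theta_0+B_n(\theta-\theta_0)$. By (5), this changes the excess by at most $1/4$. The result is an affine function of $B_n(\theta-\theta_0)$, which ranges over a set of dimension at most $n$. It varies by at most $2\Gamma/\eta+1/2$.

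For each integer $j$, apply Lemma 3.6 with $\varepsilon=1/4$ to the candidates with $\ln W\ge j$. We obtain a list $\mathcal N_j$ of $O(\eta^{-n/2})$ of them with the following property. If any candidate has $\ln W\ge j$ and $\chi\le4$, then some member of $\mathcal N_j$ has $\chi\le4.75$.

Let $W_\star$ be the supremum of the weights of candidates with $\chi\le4$. These candidates have $\sigma\le4+\Gamma/\eta$, so

$$\ln W_\star\le j_0:=\Big\lceil\ln\big((4+\Gamma/\eta)\operatorname{vol}X\big)+\frac{\max_X\hat f}{\eta g}\Big\rceil.$$

For $j=j_0,j_0-1,\dots$, go through $\mathcal N_j$ and ask the question $\ell=\eta s(5-\chi)$ for each member. Stop at the first yes. A yes implies $\chi\le5.25$, and $\chi\le4.75$ forces a yes. The search therefore stops at a level $j\ge\ln W_\star-1$, and the candidate it finds is good.

It remains to count the levels. Take a largest-volume simplex in $X$, whose volume is at least $\operatorname{vol}(X)/C$, and shrink it toward $x^\circ$ by the factor $\eta/\Gamma$. With $\sigma=1$, this gives a candidate with $\chi\le2$. By (3), $\hat f$ varies by at most $(\Gamma+3)g$ on $X$. Comparing the weight of this candidate with $j_0$ gives $j_0-\ln W_\star=O(1/\eta)$. ∎

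Near the final accuracy, estimating the reward before each refinement can become too expensive. The last phase instead measures the constraint directly, with several values packed into each alarm.

**Lemma 3.8.** *Given a frame, $\eta\in(0,1]$ and a fixed integer $m\ge1$ with $2m\varepsilon_0\le\eta^2s$, the learner can find an affine $\hat c$ with $|\hat c-c|\le C\eta s$ on $X$. This takes $O(\eta^{-m-2})$ questions, of which $\lceil(d+1)/m\rceil$ are answered yes.*

*Proof.* Split the vertices of a largest-volume simplex in $X$ into $\lceil(d+1)/m\rceil$ groups of size at most $m$. For one group, let $\omega$ be the vector of values $c(b)/(\Gamma s)$ at its vertices $b$. Its entries lie in $[-1,1]$. Let $Q$ be an $\eta$-net of this cube, of size $O(\eta^{-m})$.

For $\tau=m,m-\eta^2,m-2\eta^2,\dots$ and each $q\in Q$, ask about the sign of

$$2q^\top\omega-\|q\|^2-\tau=\|\omega\|^2-\|\omega-q\|^2-\tau.$$

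Multiplied by $\Gamma s/(2m)$, this is a valid question. Its tolerance in the displayed units is at most $\eta^2$. Stop at the first yes.

Once $\tau<\|\omega\|^2-2\eta^2$, the net point nearest to $\omega$ forces a yes. So the search stops with $\tau\ge\|\omega\|^2-3\eta^2$, and the point $q$ that it finds satisfies $\|\omega-q\|\le2\eta$. Do this for each group and interpolate affinely. ∎

**Theorem 3.9.** *Let Assumptions 1–3 hold, let $\alpha\in[1/2,2/3)$, and let $\kappa=\frac d4\ln\frac2{3\alpha}$. With probability at least $1-1/T$, Alarm-LTS satisfies*

$$R(T)=\widetilde O(T^\alpha),\qquad N(T)\le\kappa+30\sqrt\kappa+15,$$

*and every violation has size $\widetilde O(T^{-\alpha/2})$.*

*Proof.* The parameters satisfy

$$0<h\le a_\star\le\tfrac12,\qquad dh\le E,\qquad uM^{-a_\star}=\Lambda M/T,\qquad\kappa=\tfrac d4\ln(1+\tfrac23a_\star).$$

Say that a frame has *depth* $a$ if $g$ is within a constant factor of $uM^{-a}$ and $s\ge uM^{-a}/C$. The first frame has depth 0. A refinement with $\eta=M^{-h/m_i}$ increases the depth by $h/m_i$. The number of refinements is bounded independently of $T$, so the constants stay bounded. Thus iteration $i$ takes the depth from $ih$ to $(i+1)h$.

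*Regret of the refinement phase.* Throughout iteration $i$ we have $\eta s\ge uM^{-(i+1)h}/C$. By (6), the hypotheses of Lemma 3.7 hold with $n=n_i$ for large $T$. By the choice of $m_i$, each search asks $O(M^{3/2+ih})$ questions. Each question has regret $\widetilde O(M^{-1/2-ih})$, so a search costs $\widetilde O(M)$.

In a step from depth $a$ to depth $a'$, estimating $f$ costs

$$O\Big(\frac{\ln T}{\eta^2g}\Big)=\widetilde O(M^{1/2+2a'-a}).$$

This is $\widetilde O(M)$, because $2a'-a\le(i+2)h\le a_\star\le1/2$. The anchors cost $\widetilde O(\sqrt T)$ in total.

*Regret of the exploitation phase.* The frame now has depth $a_\star-h$. With $\eta=M^{-h}$, we have $\eta^2s\ge M^{1-h}/(CT)$, so Lemma 3.8 applies. It asks $O(M^{h(m+2)})=O(M^{3/2})$ questions, each with regret $\widetilde O(M^{-1/2})$. It returns $\hat c$ with $|\hat c-c|\le\lambda s$ on $X$, where $\lambda=C\eta$. By (3), every action in

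$$Y=\Big\{\frac{x+2\lambda y}{1+2\lambda}:\ x\in X,\ \hat c(x)\le\lambda s\Big\}\tag{7}$$

is safe. The choice $x=x^\circ$ is allowed in (7). It gives an action with regret at most $2\lambda g=\widetilde O(M/T)$. So LTS on $Y$ has regret $\widetilde O(M+\sqrt T)=\widetilde O(M)$.

*Violations.* Every action played after the initial exploration (2) lies within $1/T$ of $K$. So each violation has size at most $2u+1/T$.

The anchors use at most $5E$ violations. Since $m\ge1/(4h)$, line 6 uses at most $4h(d+1)+1\le4E+3$ more. The searches use at most $\sum_im_i$.

To bound this sum, use (5), (6) and $u=M^{-1/2+o(1)}$. As $T\to\infty$,

$$\int_0^{a_\star}n(a)\,da\le\sum_{j\le d}\big(\log_M(\gamma_jM^{a_\star}\ln T)\big)_+\le\max_{0\le n\le d}\Big(na_\star-\tfrac12(n-\tfrac d2)_+\Big)+o(1)\le\frac d2a_\star+o(1).$$

For $a\in[(i+1)h,(i+2)h]$, we have $n_i\le n(a)$ and $\frac1{3/2+ih}\le\frac1{3/2+a}+h$. Hence

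$$\sum_im_i\le E+\frac13+\frac{dha_\star}2+\frac12\int_0^{a_\star}\frac{n(a)}{3/2+a}\,da.$$

The function $n(a)$ is nondecreasing and $1/(3/2+a)$ is decreasing. By Chebyshev's integral inequality, the last term is at most

$$\frac12\Big(\frac d2+o(1)\Big)\ln\Big(1+\frac23a_\star\Big)=\kappa+o(1).$$

Altogether, $N(T)\le\kappa+11E+4$ for large $T$. Concavity of the logarithm gives $da_\star\le7\kappa$, so $E\le1+\sqrt{7\kappa}$. The stated bound follows. ∎

For example, take $\alpha=(2d+2)/(3d+4)$. Then $E=1$ and $m=d+1$, so the algorithm makes at most six violations. Six violations therefore beat $T^{2/3}$ in the worst case, in every dimension.

## 4. LOWER BOUND

### 4.1. Matching the upper bound

**Theorem 4.1.** *Let $d\ge3$, $k\ge0$, $\rho\le1/4$ and $z\le1/8$, and let the noise be standard Gaussian. Put $D=1+\frac12\lfloor\frac{d-3}2\rfloor$ and*

$$M=\big(40960(k+1)\big)^{-2/3}\,T^{\frac23(1+1/D)^{-k}}.$$

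*If $M\ge\max\{k,1\}$, then there are $\mathcal D_0$ and $B$ satisfying Assumptions 2 and 3 with the following property. For every algorithm there is a $\theta_\star$ with $\|\theta_\star\|\le1$ such that, with probability at least $1/2$, either $N(T)>k$ or $R(T)>M$.*

*Proof. The instances.* Let $m=\lfloor(d-3)/2\rfloor$ and $u=1/(10\sqrt M)$. Write actions as $x=\frac12(p,q,v,y)$, with $p,q\in\mathbb R$, $v\in\mathbb R^m$ and $y\in\mathbb R^{d-m-2}$. The block $y$ has at least $m+1$ coordinates. Define $\mathcal D_0$ by

$$|p|\le1,\qquad\|v\|\le1,\qquad|q|+u\|v\|^2+\|y\|\le1.$$

It lies in the unit ball and contains the ball of radius $1/4$.

Draw $\vartheta_0$ uniformly from $[-u,u]$. Independently, draw $\zeta$ uniformly from the ball of radius $1/2$ in $\mathbb R^m$. Put

$$\vartheta'=-2u(1-\vartheta_0)\zeta,\qquad\vartheta=(\vartheta_0,\vartheta',0)\in\mathbb R^{d-m-2},\qquad\theta_\star=\tfrac12(1,1,0,\vartheta).$$

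Then $\|\vartheta\|\le2u$. Let $B$ be $8z$ times the coordinate map that keeps the first coordinate, moves the first $m+1$ coordinates of the last block into the positions of $(q,v)$, and discards the rest. Then $\|B\|\le1$ and $B\theta_\star=4z(1,\vartheta_0,\vartheta',0)$. An action is safe exactly when

$$s:=\tfrac12-p-q\vartheta_0-v^\top\vartheta'\ge0.$$

Put $\nu=1-q-u\|v\|^2-\|y\|\ge0$. Substituting for $p$ and $q$ in $4f(x)=p+q+y^\top\vartheta$ gives

$$4f(x)=\tfrac12+(1-\vartheta_0)(1+u\|\zeta\|^2)-s-(1-\vartheta_0)\big(\nu+\|y\|+u\|v-\zeta\|^2\big)+y^\top\vartheta.$$

The choice $s=\nu=0$, $y=0$, $v=\zeta$ is feasible and optimal. Since $u\le1/10$, every safe action satisfies

$$G(x):=8(V-f(x))\ge s+\nu+\|y\|+u\|v-\zeta\|^2.\tag{8}$$

*One action serves few instances.* We claim that, for each fixed $x$ and $g>0$,

$$\Pr\big(x\text{ is safe and }G(x)\le g\big)\le(4g/u)^D.\tag{9}$$

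We may assume $g\le u$. By (8), the event requires $\|v-\zeta\|^2\le g/u$, which has probability at most $(4g/u)^{m/2}$. It also requires $q\ge0.8$ and $0\le s\le g$. Given $\zeta$, the slack $s$ is affine in $\vartheta_0$, with slope $-(q+2uv^\top\zeta)\le-1/2$. So $0\le s\le g$ has conditional probability at most $g/u$. This proves (9).

*Rewards carry little information.* Call a run *successful* if $N(T)\le k$ and $R(T)\le M$. Each violation has regret at least $-1$. On a successful run, the sum of $G(x_t)$ over safe rounds is therefore at most $8(M+k)\le16M$. By (8), this implies $\sum_t\|y_t\|^2\le17M$.

Modify the algorithm to play $0$ whenever its next action would break this last bound. Successful runs are unaffected. Now consider an auxiliary experiment in which the term $y_t^\top\vartheta/4$ is deleted from the rewards and the alarms are unchanged. For every $\vartheta$, the relative entropy between the two experiments is at most $17Mu^2/8<0.03$. By Pinsker's inequality, their success probabilities differ by less than $1/4$. It suffices to show that the auxiliary success probability, averaged over $\vartheta$, is at most $1/4$.

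*Counting alarm patterns.* In the auxiliary experiment, condition on the noise and on the algorithm's randomness. Each action is then a fixed function of the earlier alarms. We use a rapidly growing time grid, in the spirit of batched bandit lower bounds [20]. Put $A=20480(k+1)M^{3/2}$, and define

$$P_i=n_1\cdots n_i\quad(P_0=1),\qquad n_{i+1}=\lceil AP_i^{1/D}\rceil.$$

By induction, $n_{i+1}\le(2A)^{(1+1/D)^i}$. Our choice of $M$ gives $n_{k+1}\le T$.

Let $\tau_i$ be the time of the $i$th alarm, or $\infty$ if there is none. On a successful run, there is a least $i\in\{0,\dots,k\}$ with $\tau_{i+1}>n_{i+1}$. For this $i$, the alarms in the first $n_{i+1}$ rounds form one of at most $P_i$ patterns. Each pattern fixes the first $n_{i+1}$ actions.

At most $k\le n_{i+1}/4$ of these actions are unsafe. At most $n_{i+1}/4$ of the safe ones have $G>64M/n_{i+1}$. So success requires at least half of them to be safe with $G\le64M/n_{i+1}$. By (9) and Markov's inequality, this has probability at most $2(2560M^{3/2}/n_{i+1})^D$ for each pattern. The total success probability is at most

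$$\sum_{i=0}^k2P_i\Big(\frac{2560M^{3/2}}{n_{i+1}}\Big)^D\le\frac{2(k+1)}{(8(k+1))^D}\le\frac14.\qquad∎$$

For $k=0$, the theorem gives regret of order $T^{2/3}$. When $d=3$, the action set is a fixed polytope, and (8) gives $\|x-x_\star\|\le2G(x)$ for safe $x$. These instances have quadratic growth $1/32$. So the single violation in Theorem 3.1 cannot be removed.

**Corollary 4.2.** *Let Assumptions 1–3 hold with $d\ge3$, $\rho\le1/4$ and $z\le1/8$. Then (1) holds for every $\alpha\in[1/2,2/3)$. If $d\to\infty$ and $k/d\to x$, the infimum of the exponents attainable with $k$ violations tends to $\max\{\frac12,\frac23e^{-4x}\}$.*

*Proof.* Since $D\ge d/4$, the exponent in Theorem 4.1 is at least $\frac23e^{-4k/d}$. This gives the left side of (1), and Theorem 3.9 gives the right side. For the limit, we also use that $2/3$ is attainable with no violations [4], and that no exponent below $1/2$ is attainable even when $B=0$ [3]. ∎

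### 4.2. Constraints unrelated to the reward

In [6, 7], the constraint has its own unknown parameter. Our proofs also cover that setting, with the alarm in place of the measurements used there.

**Theorem 4.3.** *Let $w_\star$ be an unknown vector in the unit ball, unrelated to $\theta_\star$, and keep the other assumptions. Let $d\ge2$, $\rho\le1/4$, $z\le1/8$ and $\alpha\in[1/2,1)$, and put $\kappa'=\frac d2\ln\frac1\alpha$. The least number of violations with which $\alpha$ is attainable lies between $\kappa'$ and $\kappa'+C_0(1+\sqrt{\kappa'})$, for an absolute constant $C_0$.*

*Proof.* For the lower bound, delete the block $y$ in the proof of Theorem 4.1. Take $m=d-2$, $u=1/10$, $\theta_\star=\frac12(1,1,0)$ and $w_\star=4z(1,\vartheta_0,\vartheta')$. The rewards no longer depend on $(\vartheta_0,\vartheta')$, and (9) holds with $D=d/2$. The counting argument applies with $M$ in place of $M^{3/2}$. It gives the exponent $(1+2/d)^{-k}\ge e^{-2k/d}$.

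For the upper bound, omit the pure exploration phase. Put $K=(1-1/T)\mathcal D_0$ and $u=1$, and start from the frame $(K,0,2,z)$. Lemma 3.7 holds with $n=d$, by applying Lemma 3.6 directly to the vectors $w$ in the unit ball with $|x^\top w-z|\le\Gamma s$ on $X$. Use the parameters

$$a_\star=\frac1\alpha-1\le1,\qquad E=3+\big\lceil\sqrt{da_\star}\,\big\rceil,\qquad h=\frac{a_\star}E\le\frac14,\qquad m_i=\Big\lceil\frac{(d/2+1)h}{1+ih}\Big\rceil.$$

A search now asks $O(M^{1+ih})$ questions, each with regret $O(M^{-ih})$. Each reward estimate costs $\widetilde O(M^{a_\star})$. Line 6 asks $O(M^{1/2+2h})=O(M)$ questions. The set (7) contains an action with regret $O(M^{-a_\star})=O(M/T)$. So the total regret is $\widetilde O(M)$.

The number of violations is at most

$$(d/2+1)\big(h+\ln(1+a_\star)\big)+O(E)=\kappa'+O(E),$$

and $E=O(1+\sqrt{\kappa'})$, with absolute constants in both bounds. ∎

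## 5. CONCLUSION

The $T^{2/3}$ regret of safe linear bandits with an unobserved constraint is unavoidable when no violation is allowed. Given a noiseless alarm, one vanishingly small violation gives $\widetilde O(\sqrt T)$ regret at almost every instance. In the worst case, regret $\widetilde O(T^\alpha)$ takes $\frac d4\ln\frac2{3\alpha}$ violations, up to the additive gap in (1).

That gap is of lower order only for large $d$. The hard action sets depend on $T$ when $d\ge5$. Alarm-LTS locates the constraint boundary to accuracy $O(T^{-2})$, its constants grow quickly with $d$, and we make no claim about its running time. The procedure of Theorem 3.1, by contrast, needs only linear optimization over $\mathcal D_0$ with one extra linear constraint. It remains open whether the gap in (1) can be reduced to a constant, and how the trade-off changes when the alarm is unreliable near the boundary.
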